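# Minimax Rates for Linear Prediction from Non-Uniformly Aggregated Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Targets and features are often reported only as totals, each over its own reporting period. Bhowmik, Ghosh and Koyejo showed that a linear model learned from such data is nearly optimal, up to an aliasing error that does not shrink with the length $n$ of the record. We remove this error for all reporting periods when the noise is uncorrelated with the features, and we determine the optimal rate. If the feature spectrum is $O(|\xi|^{-\gamma})$, the minimax excess risk is $n^{-(2\gamma+8)/(2\gamma+9)+o(1)}$ for almost every vector of periods. When the features share a period, we find the minimax risk up to constants for every $n$ and every target period. It is governed by rational approximations to the ratio of the two periods. For correlated noise we show that an aliasing error is unavoidable, and find its worst-case order.

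## 1 Introduction

Economic, climatic and sensor series are usually published as totals over reporting windows, and different series use different windows. Bhowmik, Ghosh and Koyejo [1] asked whether the instantaneous model $y(t)=\mathbf x(t)^\top\beta^*+\epsilon(t)$ can be learned from such data. Their main guarantee [1, Theorem 2] assumes that all spectra have Gaussian decay beyond a frequency $\omega_0$, and that the slowest reporting frequency satisfies $\omega_s>2\omega_0$. It bounds the prediction error $\mathcal L$, with high probability, by

$$\mathcal L(\hat\beta)<(1+\zeta_1)\Big[\mathcal L(\beta^*)+\zeta_2+\zeta_3+e^{-O((\omega_s-2\omega_0)^2)}\Big].\tag{1}$$

The $\zeta_i$ can be made small with enough data, but no rate in the record length is given. The last term is fixed by the reporting periods and the spectrum. So (1) leaves open whether the optimal predictor can be learned at all, and how fast.

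### 1.1 Contributions

The first three results concern noise that is uncorrelated with the features at all lags.

1. We give an estimator whose excess risk vanishes at an explicit rate for all periods. It needs only polynomial spectral decay and no Nyquist condition. Under Gaussian decay the rate is $O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.
2. We determine the minimax exponent for almost every vector of periods, with any number of features.
3. For features with a common period, we give a formula for the minimax risk that holds uniformly over the period ratio and the record length.
4. For general noise, we prove a version of (1) with an explicit $1/n$ term and no factor $1+\zeta_1$. Its aliasing term cannot be improved in general.

### 1.2 Related Work

Regression on selected frequencies goes back to Hannan [2] and Engle [3]. Sims [4] and Geweke [5] studied the bias that temporal aggregation causes in continuous-time regressions. Chambers [6] treats mixed-frequency data under parametric dynamics, whereas our spectra are unknown functions. More recently, Stoyanov [7] studied whether aggregation makes a regression approximately linear, and Datta and Stein [8] studied estimability of a slope under infill sampling. We know of no earlier minimax result for the problem of [1].

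The closest work in technique is that of Johnstone and Raimondo [9], who showed that Diophantine approximation governs boxcar deconvolution in white noise. They recover a function from one blurred copy. Here the target is a regression vector, and both series are aliased as well as blurred. Lemma 1(b) is the classical equidistribution argument that they also use. We also borrow the observation, from coprime sampling [10], that two coarse grids generate a fine set of lags. Our bias reduction iterates Tukey's twicing [11].

## 2 Preliminaries

Write $e(t)=e^{2\pi\iota t}$, $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$ and $\langle\xi\rangle=\max(1,|\xi|)$. For real $t$, let $\|t\|$ be the distance to the nearest integer. Cross-spectral densities are normalised by
$$E[x_i(s)x_j(t)]=\int e((t-s)\xi)f_{ij}(\xi)\,d\xi .$$

For a real Laurent polynomial $A$, the norms $\|A\|_1,\|A\|_2$ are those of its coefficients, so $\|AB\|_2\le\|A\|_1\|B\|_2$. We identify $|A(z)|^2$ with $A(z)A(z^{-1})$. Let $D_h(z)=h^{-1}\sum_{k=0}^{h-1}z^k$. On the unit circle,
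$$|D_h|\le1,\qquad |1-z||D_h|\le 2/h,\qquad \int_0^1|D_h(e(\omega))|^2d\omega=1/h.$$

For a ratio $\alpha>0$, define
$$q(K)=\min\{q\in\mathbb Z_{\ge1}:\|q\alpha\|\le1/K\},$$
$$N(n,K)=\#\{(k,m)\in\mathbb Z^2:|m|\le n,\ |m\alpha-k|\le1/K\}.$$
Thus $q(K)$ is the wait until the grids $\mathbb Z$ and $\alpha\mathbb Z$ next meet within $1/K$, and $N(n,K)$ counts such near-coincidences.

A number $\alpha$ is *badly approximable* if $\inf_{q\ge1} q\|q\alpha\|>0$. The *irrationality exponent* $\mu$ of an irrational $\alpha$ is the supremum of those $\mu'$ for which $\|q\alpha\|<q^{1-\mu'}$ infinitely often. We use three standard facts [12]:

- Almost every $\alpha$ has $\mu=2$.
- Successive continued-fraction denominators $q<q'$ satisfy $\|q\alpha\|<1/q'$.
- For these denominators, $\limsup(\log q'/\log q)=\mu-1$.

## 3 Problem Setup

Let $y(t)=\mathbf x(t)^\top\beta^*+\epsilon(t)$ with $\mathbf x(t)\in\mathbb R^d$. All processes are centred and jointly weakly stationary. Write $x_0=y$.

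### 3.1 Data Aggregation

Fix $\tau\ge2$ and periods $T_0,\dots,T_d\in[1,\tau]$. We observe
$$X_j[k]=\int_{kT_j}^{(k+1)T_j}x_j(t)\,dt$$
for every window contained in $[-n,n]$, where $n\ge1$. Up to normalisation, this is the scheme (8)–(9) of [1].

Fix $\gamma>1$ and $M\ge4$. The class $\mathcal P$ consists of the models satisfying the following conditions.

- **(A1)** The spectral density matrix $f$ of $\mathbf x$ satisfies $f(\xi)\preceq M\langle\xi\rangle^{-\gamma}I$ everywhere, and $f(\xi)\succeq M^{-1}I$ for $|\xi|\le1/M$.
- **(A2)** The noise is uncorrelated with $\mathbf x$ at all lags and has spectral density at most $M$. Also $|\beta^*|\le M$.
- **(A3)** The fourth cumulants satisfy $\sum_{k',m'}|\operatorname{cum}(X_i[k],X_j[m],X_i[k'],X_j[m'])|\le M$ for all $i,j,k,m$.

Gaussian processes satisfy (A3) automatically. The lower bound in (A1) and the uncorrelatedness in (A2) are not imposed in [1]. Section 4.3 treats the problem without them.

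### 3.2 Loss Function

Let $\mathcal L(\beta)=E|\mathbf x(t)^\top\beta-y(t)|^2$. The minimax excess risk is
$$\mathcal R_n=\inf_{\hat\beta}\sup_{\mathcal P}E\big[\mathcal L(\hat\beta)-\mathcal L(\beta^*)\big].$$
Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $d,\gamma,M,\tau$. By (A1) and (A2), $\mathcal L(\beta)-\mathcal L(\beta^*)\asymp|\beta-\beta^*|^2$.

## 4 Parameter Estimation in the Frequency Domain

### 4.1 Representation of Aggregated Data

For a Laurent polynomial $A(z,u)=\sum A_{km}z^{-k}u^m$, put $S_{ij}(A)=\sum A_{km}X_i[k]X_j[m]$. Integrating over the two windows gives
$$E\,S_{ij}(A)=\int A(z,u)\frac{(1-\bar z)(1-u)}{4\pi^2\xi^2}f_{ij}(\xi)\,d\xi,\qquad z=e(T_i\xi),\ u=e(T_j\xi).\tag{2}$$
We also have
$$\operatorname{Var}S_{ij}(A)\lesssim\|A\|_2^2.\tag{3}$$
Indeed, this variance is the sum of two covariance terms and a cumulant term. The first two are $O(\|A\|_2^2)$ because bounded spectra give covariance matrices of bounded operator norm. The third is at most $M\|A\|_2^2$ by (A3) and Schur's test.

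Take a weight $W_i(\xi)=w_i(z)\operatorname{sinc}^2(T_i\xi)$, with $w_i$ a Laurent polynomial, and put $\Gamma_{ij}=\int W_if_{ij}$. By (A2),
$$\Gamma_{i0}=\sum_{j=1}^d\Gamma_{ij}\beta_j^*,\qquad 1\le i\le d.\tag{4}$$
These equations are exact, and they include all aliased frequencies. By (2), estimating $\Gamma_{ij}$ amounts to finding $A$ of small norm with $(1-u)A\approx(1-z)w_i(z)$ along the curve $\xi\mapsto(z,u)$.

### 4.2 Estimation Algorithm and Guarantees

Let $R=\lceil\gamma\rceil+2$ and $n_0=c_0n$, where $c_0>0$ is a small constant. The tuning parameters are $H\ge1$ and $K\ge2\tau$.

**Weights.** Consider each pair $a=(i,j)$ with $i\ge1$, $j\ge0$ and $T_i\ne T_j$. Using the ratio $\alpha=T_j/T_i$, let $q_a=q(K)$ and let $p_a$ be the integer nearest $q_a\alpha$. Put $\ell_a=\lceil H/q_a\rceil$ and $P_a=\ell_ap_aT_i$. For each feature $i$, set $h_i=\lceil H/T_i\rceil$ and
$$w_i(z)=H\,|D_{h_i}(z)|^4\prod_a\big|1-z^{\lceil P_a/T_i\rceil}\big|^{2R},$$
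where the product runs over all the pairs.

**Averaging.** Given $(i,j)$, let $\chi_J$ be the average of $z^{-k}u^m$ over the pairs counted by $N(n_0,J)$. Put $\Pi_J=1-(1-\chi_J)^R$. If $T_i=T_j$, set $A_{ij}=w_i(z)\chi_K$.

**Unequal periods.** If $T_i\ne T_j$, drop the subscript $a=(i,j)$. The weight was chosen so that
$$B(z):=(1-z)w_i(z)=(1-z^{-\ell p})^RB_0(z)$$
for a Laurent polynomial $B_0$. Let $v=z^{-\ell p}u^{\ell q}$ and $F_s=|D_s(u)|^2$. Let $Q$ be the largest power of two not exceeding $q$. Define
$$G_s=B\,(F_{s/2}-F_s)\quad(s=2,4,\dots,Q),\qquad G_*=\big(B-B_0(1-v)^R\big)F_Q.$$
These polynomials all vanish at $u=1$, so
$$A_{ij}=\frac{G_*\Pi_K+\sum_sG_s\Pi_{K\sqrt{q/s}}}{1-u}$$
is a Laurent polynomial.

> **Algorithm 1.**
> 1. Form $A_{ij}$ for $1\le i\le d$ and $0\le j\le d$.
> 2. Compute $\hat\Gamma_{ij}=T_i^{-2}S_{ij}(A_{ij})$.
> 3. Return $\hat\beta\in\arg\min_{|\beta|\le M}\sum_i\big(\hat\Gamma_{i0}-\sum_{j\ge1}\hat\Gamma_{ij}\beta_j\big)^2$.
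>
> If the required aggregates are not all observed, return $0$.

The upper bounds in this subsection are attained by Algorithm 1. Proofs are in the supplement.

**Theorem 1 (arbitrary periods).**

*(a) For all periods, $\mathcal R_n\lesssim n^{-(\gamma+1)/(\gamma+2)}$.*

*(b) Suppose the periods are not all equal, and every ratio of two distinct periods is badly approximable. Then, with constants also depending on the periods,*
$$\mathcal R_n\asymp n^{-(2\gamma+8)/(2\gamma+9)}.$$

*(c) For almost every $(T_0,\dots,T_d)$, $\mathcal R_n=n^{-(2\gamma+8)/(2\gamma+9)+o(1)}$.*

A bounded spectrum with Gaussian decay satisfies the upper bound in (A1) for every $\gamma$, with a suitable $M$. Part (a) then gives excess risk $O(n^{-1+\varepsilon})$, whether or not $\omega_s>2\omega_0$.

**Theorem 2 (every period ratio).** *Suppose $T_1=\dots=T_d$, and let $\alpha=T_0/T_1$. Uniformly in $\alpha$ and $n$,*
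$$\boxed{\ \mathcal R_n\asymp\inf_{K\ge2\tau}\left\{\frac1{N(n,K)}+\frac1{q(K)^6K^{2\gamma+2}}\right\}.\ }$$

The effective sample size is therefore the number of near-coincidences of the two reporting grids. The second term is the squared bias caused by their inexactness.

**Corollary 3.** *In the setting of Theorem 2:*

*(a) For fixed rational $\alpha$, $\mathcal R_n\asymp1/n$, with constants depending on $\alpha$.*

*(b) If $\alpha$ has irrationality exponent $\mu\in[2,\infty]$, then*
$$\liminf_{n\to\infty}\frac{-\log\mathcal R_n}{\log n}=\frac{2\sigma}{2\sigma+1},\qquad \sigma=\gamma+1+\frac3{\mu-1}.$$

*(c) The worst case over ratios is $\sup_\alpha\mathcal R_n\asymp n^{-(2\gamma+2)/(2\gamma+3)}$.*

### 4.3 Aliasing under Correlated Noise

Now let $\beta^*$ be only the minimiser of $\mathcal L$, so that the residual may be correlated with the features at nonzero lags.

**Proposition 4.** *Assume (A3), $|\beta^*|\le M$ and $E[\mathbf x\mathbf x^\top]\succeq M^{-1}I$. Fix $0<\Omega<1/(2\max_jT_j)$. Suppose each of $x_0,\dots,x_d$ has variance and spectral density at most $M$, and power at most $\vartheta\le1/2$ outside $[-\Omega,\Omega]$.*

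*(a) Some estimator has expected excess risk $O(1/n+\vartheta^2)$. The constant may also depend on $\Omega$ and the periods.*

*(b) For $d=1$, $T_0=T_1=1$ and $\Omega=1/4$, every estimator has worst-case excess risk $\gtrsim\vartheta^2$, even from an infinite record.*

Under the decay assumption of [1], take $2\pi\Omega$ midway between $\omega_0$ and $\omega_s/2$. Then $\vartheta^2\lesssim e^{-c(\omega_s-2\omega_0)^2}$, which has the form of the last term in (1). So a persistent aliasing error is necessary for general noise, and Theorem 1 removes it on $\mathcal P$.

## 5 Discussion and Extensions

**5.1 Several records.** Given $m$ independent records, as in [1], averaging $\hat\Gamma_{ij}$ over them divides its variance by $m$. Taking entrywise medians of group averages gives exponentially small failure probabilities in the usual way.

**5.2 Scope.** The tuning uses $\gamma$ and $M$, and the grids share an origin. We do not claim that Theorem 1(a) is sharp. The class $\mathcal P$ restricts the size of the spectrum but not its local smoothness, and our lower bounds use this freedom. Classes with uniformly smooth spectra may allow faster rates.

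## 6 Conclusion

Under (A1)–(A3), non-uniform aggregation does not prevent learning the optimal linear predictor. Its cost is a slower rate, set by the spectral decay and by how closely and how often the reporting grids meet. We determined this cost for almost all period vectors, and for all of them when the features share a period.

# Supplement

Throughout, $\alpha\in[1/\tau,\tau]$, $K\ge2\tau$ and $b(K)=q(K)^{-3}K^{-\gamma-1}$.

## I. Counting Near-Coincidences

**Lemma 1.**

*(a) We have $q=q(K)\le K$. The integer $p$ nearest $q\alpha$ is coprime to $q$, and $p\asymp q$.*

*(b) Let $p$ and $q\ge1$ be any coprime integers with $|q\alpha-p|\le1/q$. Consider the numbers $m\alpha-k$, where $k\in\mathbb Z$ and $m$ runs over $q$ consecutive integers. An interval of length $s$ contains at most $qs+3$ of them, and every real number is within $2/q$ of one of them. Consequently*
$$N(n,K)\lesssim(1+n/q)(1+q/K).\tag{5}$$

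*(c) For $a,a'\ge1$, $N(n,K)\le9aa'N(n/a,a'K)$. Also $N(n,K)\ge n/(9K)$.*

*Proof.* (a) Dirichlet's theorem gives $q\le K$. A common factor of $p$ and $q$ would contradict the minimality of $q$. Finally, $|q\alpha-p|\le1/(2\tau)\le q\alpha/2$.

(b) Write $m=m_0+r$ with $0\le r<q$. Then $m\alpha-k$ is within $1/q$ of $m_0\alpha+(rp-kq)/q$. The map $(r,k)\mapsto rp-kq$ is a bijection onto $\mathbb Z$, which gives both counting claims. Splitting $|m|\le n$ into blocks of length $q$ gives (5).

(c) In the coordinates $(m,m\alpha-k)$, cover the box defining $N(n,K)$ by at most $9aa'$ boxes with sides $n/a$ and $1/(a'K)$. Within one box, subtract a fixed lattice point from all the others. The differences are counted by $N(n/a,a'K)$. The same argument gives $n\le N(n,1)\le9KN(n,K)$. ∎

## II. Analysis of the Estimator

**Lemma 2.** *Suppose $H+\max_aq_a\le n_0$. Then Algorithm 1 uses only observed aggregates. If $T_i=T_j$, then $\hat\Gamma_{ij}$ is unbiased and has variance $O(H/n)$. Otherwise*
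$$\operatorname{Var}\hat\Gamma_{ij}\lesssim\frac{\ell^2q}{H\,N(n,K)},\qquad |E\hat\Gamma_{ij}-\Gamma_{ij}|\lesssim\frac{\ell^R}{H^2qK^{\gamma+1}}.$$

*Proof.* Since $\ell_aq_a\le H+q_a$, all exponents in $A_{ij}$ are $O(n_0)$. A small enough $c_0$ gives the first claim.

If $T_i=T_j$, then $\chi_K=1$ on the curve $z=u$, so (2) gives unbiasedness. The terms of $\chi_K$ have distinct powers of $u$, so $\|A_{ij}\|_2^2\lesssim\|w_i\|_2^2/n\lesssim H/n$. Apply (3).

Now let $T_i\ne T_j$, and write $h=h_i\asymp H$. On the unit circle, $|B|+|B_0|\lesssim H|1-z||D_h|^4$. Hence
$$\|B\|_2^2+\|B_0\|_2^2\lesssim H^{-1},\qquad |1-z|(|B|+|B_0|)\lesssim H^{-1}|D_h(z)|^2.\tag{6}$$

*Variance.* The coefficients of $F_s$ form a probability vector. So $(F_{s/2}-F_s)/(1-u)$ has $O(s)$ coefficients, each of modulus at most $1$. Also
$$\frac{G_*}{1-u}=B_0(z)\,\frac{u^{\ell q}-1}{1-u}\cdot\Big[z^{-\ell p}F_Q\sum_{r=0}^{R-1}(1-z^{-\ell p})^r(1-v)^{R-1-r}\Big],$$
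and the bracket has bounded $\|\cdot\|_1$ norm. Therefore
$$\Big\|\frac{G_s}{1-u}\Big\|_2^2\lesssim\frac sH,\qquad\Big\|\frac{G_*}{1-u}\Big\|_2^2\lesssim\frac{\ell q}H.$$

Let $A$ be one of these quotients, and let $J\ge K$. The exponents of $u$ in $A$ are $O(\ell q)$. By Lemma 1(b), each monomial occurs in only $O(\ell)$ of the shifted copies of $A$ that are averaged in $A\chi_J$. Cauchy–Schwarz and Lemma 1(c) give
$$\|A\chi_J\|_2^2\lesssim\frac{\ell\|A\|_2^2}{N(n_0,J)}\lesssim\frac JK\cdot\frac{\ell\|A\|_2^2}{N(n,K)}.$$
The same bound holds for $A\Pi_J$, because $\Pi_J=\chi_J\sum_{r<R}(1-\chi_J)^r$ and $\|\chi_J\|_1=1$. Summing over dyadic $s$,
$$\|A_{ij}\|_2\lesssim\Big(\frac{\ell}{HN(n,K)}\Big)^{1/2}\Big[(\ell q)^{1/2}+\sum_s(sq)^{1/4}\Big]\lesssim\Big(\frac{\ell^2q}{HN(n,K)}\Big)^{1/2}.$$
Now apply (3).

*Bias.* Rescale time so that $T_i=1$ and $T_j=\alpha$. This changes only constants. For integers $1\le s\le q$ and for $J\ge q$, we claim that
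$$\mathcal I(s,J):=\int\frac{|D_h(z)|^2F_s(u)}{\max(J,|\xi|)^{\gamma+2}}\,d\xi\lesssim\frac1{HsJ^{\gamma+1}}.\tag{7}$$
We have $F_s(e(t))\le\min\{1,(2s\|t\|)^{-2}\}$. Apply Lemma 1(b) to intervals of length $1/s$. It shows that the sum of $F_s(e(\alpha(\omega+k)))$ over $q$ consecutive integers $k$ is $O(q/s)$, uniformly in $\omega$. The numerator in (7) therefore has integral $O(q/(Hs))$ over each interval $[rq,(r+1)q]$. Summing over $r\in\mathbb Z$ proves (7).

Since $F_1=1$, telescoping gives
$$B-(1-u)A_{ij}=B_0(1-v)^RF_Q+G_*(1-\chi_K)^R+\sum_sG_s\big(1-\chi_{K\sqrt{q/s}}\big)^R.$$
On the curve $(z,u)=(e(\xi),e(\alpha\xi))$ we have
$$|1-v|\lesssim\ell\min(1,|\xi|/K),\qquad|1-\chi_J|\lesssim\min(1,|\xi|/J).$$
We also have $|G_*|\lesssim|B_0|F_Q$ and $|G_s|\le|B|F_{s/2}$, the latter because $0\le F_s\le F_{s/2}$. Since $R\ge\gamma+2$,
$$\min(1,|\xi|/J)^R\,\xi^{-2}|f_{ij}(\xi)|\lesssim\max(J,|\xi|)^{-\gamma-2}.$$
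This includes $j=0$, because $f_{i0}=\sum_{j\ge1} f_{ij}\beta_j^*$. By (2), (6) and (7), the bias is at most a constant times
$$\frac1H\Big[\ell^R\mathcal I(Q,K)+\sum_s\mathcal I\big(s/2,K\sqrt{q/s}\big)\Big]\lesssim\frac{\ell^R+\sum_s(s/q)^{(\gamma-1)/2}}{H^2qK^{\gamma+1}}.$$
The dyadic sum is bounded because $\gamma>1$. ∎

**Lemma 3.** *There is a constant $H_0$ with the following property. Assume the condition of Lemma 2. If $H\ge H_0$, or if $T_1=\dots=T_d$, then*
$$|\hat\beta-\beta^*|^2\lesssim\sum_{i,j}|\hat\Gamma_{ij}-\Gamma_{ij}|^2.$$

*Proof.* We first show that $\Gamma=(\Gamma_{ij})_{i,j\ge1}$ has least singular value $\gtrsim1$. We use the identity
$$|D_{h_i}(z)\operatorname{sinc}(T_i\xi)|=|\operatorname{sinc}(h_iT_i\xi)|.$$
On $E_0=[0,1/(4\tau MH)]$ it gives $|D_{h_1}|^4\operatorname{sinc}^2(T_1\xi)\gtrsim1$. Each number $P=\lceil P_a/T_1\rceil T_1$ satisfies $P\gtrsim H$. So $\{\xi\in E_0:\|P\xi\|\le\theta\}$ has measure $O(\theta/H)$. Taking $\theta$ to be a small constant shows that $W_1\gtrsim H$ on half of $E_0$. Since $W_1\ge0$, (A1) gives $\int W_1f\succeq cI$. If the features share a period, this matrix is $\Gamma$.

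For general periods, substitute $\xi=t/H$. The function $|D_{h_i}|^4\operatorname{sinc}^2(T_i\xi)$ is at most $\min(1,t^{-2})$. As $H\to\infty$ it tends to $\operatorname{sinc}^4t$, locally uniformly in $t$ and uniformly in $T_i$. The products over $a$ in $w_i$ and $w_1$ are bounded. They differ by $O(|t|/H)$, since $|\lceil P_a/T_i\rceil T_i-P_a|\le\tau$. Hence $\int|W_i-W_1|\to0$, uniformly in the periods and in $K$. As $f$ is bounded, $\|\Gamma-\int W_1f\|_{\rm op}\le c/2$ for $H\ge H_0$.

Finally, put $Z=\sup_{|\beta|\le M}|(\hat\Gamma-\Gamma)\beta-(\hat\Gamma_{\cdot0}-\Gamma_{\cdot0})|$. By (4) and the definition of $\hat\beta$,
$$|\Gamma(\hat\beta-\beta^*)|\le|\hat\Gamma\hat\beta-\hat\Gamma_{\cdot0}|+Z\le|\hat\Gamma\beta^*-\hat\Gamma_{\cdot0}|+Z\le2Z.\qquad∎$$

## III. The Lower Bound

We will change $\beta^*$ and compensate by moving spectral mass among the aliases $\omega+k$ of each frequency $\omega$. The next lemma places this mass where the target's window nearly annihilates it.

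**Lemma 4.** *There are probability vectors $\nu_\omega$, measurable in $\omega\in(0,1/2)$ and supported on integers $|k|\lesssim K$, such that*
$$b(K)\,\nu_\omega(k)\,|k|^{\gamma+2}\lesssim\omega^2\tag{8}$$
*and*
$$\int_0^{1/2}\kappa(\omega)\,d\omega\lesssim\frac1K,\qquad\text{where }\ \kappa(\omega)=\omega^{-2}\sum_k\nu_\omega(k)^2\|\alpha(\omega+k)\|^2.\tag{9}$$

*Proof.* Put $q=q(K)$, $L=K/q\ge1$, $\eta=q\alpha-p$ and $\lambda=K|\eta|\le1$.

*The range $\omega\le1/K$.* Put all the mass at $k=0$. Then (8) is trivial and $\kappa\le\alpha^2$.

*The range $\omega>1/q$.* Take the first $\lceil L\rceil$ blocks of $q$ consecutive positive integers. By Lemma 1(b), each block contains a $k$ with $\|\alpha(\omega+k)\|\le2/q$. Let $\nu_\omega$ be uniform on the least such $k$ from each block. Then $k\le2K$ and $\nu_\omega(k)\le q/K$, so the left side of (8) is $O(q^{-2})$. Also $\kappa\le4/(Lq^2\omega^2)$, whose integral over this range is at most $4/K$.

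*The range $1/K<\omega\le1/q$.* Put $r=q\omega\in(1/L,1]$ and use only multiples $k=jq$. We have
$$\|\alpha(\omega+jq)\|\le|\alpha\omega+j\eta|,\qquad|\eta|/\omega=\lambda/(rL).$$
It suffices to arrange
$$\nu_\omega(jq)|j|^{\gamma+2}\lesssim r^2L^{\gamma+1},\qquad|j|\lesssim L,\qquad\int\kappa\,dr\lesssim1/L.$$
Let $\rho=(\gamma-1)/(\gamma+2)\in(0,1)$.

Suppose first that $r^\rho>\lambda$. Take $j$ uniform on $\{1,\dots,V\}$, where $V=\lceil r^{1-\rho}L\rceil\le2r^{1-\rho}L$. The first requirement holds because $(1-\rho)(\gamma+1)\ge2$, and the second is clear. Moreover $|j\eta|/\omega\le2$. Hence $\kappa\lesssim1/V\le r^{\rho-1}/L$, which has integral $O(1/L)$.

Suppose next that $r^\rho\le\lambda$. Put $\theta=r^{\gamma-1}\lambda^{-\gamma-2}\le1$ and $V=\lceil\theta rL\rceil\le2rL$. Take $j$ uniform on the $V$ integers nearest $-\alpha\omega/\eta$. Then $|j|\lesssim rL/\lambda\le L$, and
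$$\nu_\omega(jq)|j|^{\gamma+2}\lesssim\frac{(rL/\lambda)^{\gamma+2}}{\theta rL}=r^2L^{\gamma+1}.$$
Also $|\alpha\omega+j\eta|/\omega\le V/(rL)$, so
$$\kappa\le\frac V{(rL)^2}\le\frac\theta{rL}+\frac1{(rL)^2}.$$
The first term integrates to at most $1/((\gamma-1)L)$ over $r^\rho\le\lambda$. The second integrates to at most $1/L$ over $r>1/L$. ∎

**Lemma 5.** *For arbitrary periods and any feature $i$, let $\alpha=T_0/T_i$. For every $K\ge2\tau$,*
$$\mathcal R_n\gtrsim\min\{b(K)^2,\ 1/N(n,K)\}.$$

*Proof.* We construct two Gaussian models. Let $f_0=\langle\xi\rangle^{-\gamma}$. In both models, each feature other than $x_i$ is independent of everything else and has spectrum $f_0$ and coefficient zero. These features can be ignored.

Rescale time so that $T_i=1$ and $T_0=\alpha$. The rescaled $f_0$ is even and comparable to $\langle\xi\rangle^{-\gamma}$. Let $N=N(n,K)$ and $\delta=c\min\{b(K),N^{-1/2}\}$, with $c$ a small constant.

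*The two models.* Put $\Phi(\omega)=\sum_kf_0(\omega+k)\operatorname{sinc}^2(\omega+k)\lesssim1$. Define an even function $g$ almost everywhere by
$$g(\omega+k)=\frac{\delta\,\Phi(\omega)\,\nu_\omega(k)}{\operatorname{sinc}^2(\omega+k)},\qquad0<\omega<\tfrac12,\ k\in\mathbb Z.$$
We have $\operatorname{sinc}^{-2}(\omega+k)\asymp(\omega+k)^2/\omega^2$. So for small $c$ we get $\delta\le1/2$ and $0\le g\le f_0/2$, using (8) when $k\ne0$. Take independent $x_i$ and $\epsilon$ as follows.

| Model | $\beta_i^*$ | Spectrum of $x_i$ | Spectrum of $\epsilon$ |
|---|---|---|---|
| 0 | $1$ | $f_0$ | $2f_0$ |
| 1 | $1+\delta$ | $(f_0+g)/(1+\delta)$ | $3f_0-(1+\delta)(f_0+g)$ |

All four spectra lie between $\tfrac23f_0$ and $2f_0$, so both models belong to $\mathcal P$.

In both models $y$ has spectrum $3f_0$. The aggregates of $x_i$ also have the same law in both, because $\sum_kg(\omega+k)\operatorname{sinc}^2(\omega+k)=\delta\Phi(\omega)$. Only the cross-covariances differ. By (2), $E\,X_i[k]X_0[m]$ changes by $\Delta(m\alpha-k)$, where
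$$\Delta(t)=\int e(t\xi)\Psi(\xi)\,d\xi,\qquad\Psi(\xi)=g(\xi)\frac{(1-e(-\xi))(1-e(\alpha\xi))}{4\pi^2\xi^2}.$$

*Size of the change.* We have $|\Psi(\omega+k)|\lesssim\delta\,\nu_\omega(k)\|\alpha(\omega+k)\|/\omega$. By (9) and Plancherel's theorem, $\int\Delta^2\lesssim\delta^2/K$. Since $\Psi$ is supported on $|\xi|\lesssim K$, also $\int(\Delta')^2\lesssim K\delta^2$. Partition the line into intervals $E$ of length $1/K$. Then
$$\sum_E\sup_E\Delta^2\le K\int\Delta^2+2\int|\Delta\Delta'|\lesssim\delta^2.$$
Taking differences shows that each $E$ contains at most $N(2n,K)\lesssim N$ of the observed lags $m\alpha-k$, counted with multiplicity. The covariance matrices $\Sigma_0,\Sigma_1$ of the observations therefore satisfy
$$\|\Sigma_1-\Sigma_0\|_F^2\lesssim N\delta^2\le c^2.$$

*Testing.* A linear combination of the observations has the form $\int\phi x_i+\int\psi y$, where $\phi,\psi$ are step functions on the two grids. Under model 0 its variance is
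$$\int\big(|\hat\phi+\hat\psi|^2+2|\hat\psi|^2\big)f_0\ge\tfrac12\int\big(|\hat\phi|^2+|\hat\psi|^2\big)f_0.$$
Restrict the two terms on the right to $|\xi|\le1/2$ and $|\xi|\le1/(2\alpha)$ respectively. There $f_0$ and the sinc factors are bounded below, so Parseval's identity gives $\Sigma_0\succeq c'I$.

For small $c$, the eigenvalues $\lambda_r$ of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ thus satisfy $\sum\lambda_r^2\le1/4$. The Kullback–Leibler divergence is $\frac12\sum(\lambda_r-\log(1+\lambda_r))\le1/8$, so the total variation distance is at most $1/4$. By Le Cam's two-point argument [13, Chapter 2], every estimator of $\beta_i^*$ errs by at least $\delta/2$ with probability at least $3/8$ in one of the two models. Hence $\mathcal R_n\gtrsim\delta^2$. ∎

## IV. Proofs of the Main Results

The estimator $0$ has bounded risk, so in the polynomial upper bounds we may assume that $n$ is large.

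**Proof of Theorem 1.** (a) Take $H=H_0$, so that every $\ell_a$ is bounded. Use $1\le q_a\le K$ and $N(n,K)\gtrsim n/K$ in Lemmas 2 and 3. This gives $\mathcal R_n\lesssim K^2/n+K^{-2\gamma-2}$. Choose $K=n^{1/(2\gamma+4)}$.

(b), (c) Take $H=K=n^{1/(2\gamma+9)}$, and let $\bar\ell=\max_a\lceil K/q_a\rceil$. Lemmas 2 and 3 give
$$\mathcal R_n\lesssim\bar\ell^{\,2R+2}\big(K/n+K^{-2\gamma-8}\big).$$
For the lower bound, apply Lemma 5 to a feature with $T_i\ne T_0$. We have $b(K)\ge K^{-\gamma-4}$, and (5) gives $N(n,K)\lesssim\bar\ell n/K$. Hence $\mathcal R_n\gtrsim\bar\ell^{-1}K/n$.

If the ratios are badly approximable, then $q_a\gtrsim K$ and $\bar\ell$ is bounded. For almost every period vector, all the ratios have irrationality exponent $2$, so $\bar\ell=K^{o(1)}$. ∎

**Proof of Theorem 2.** *Upper bound.* Fix $K$ and take $H=q=q(K)$, so that $\ell=1$. By (5), $N(n,K)\lesssim1+n/q$. If $2q\le n_0$, Lemmas 2 and 3 give
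$$\mathcal R_n\lesssim q/n+1/N(n,K)+b(K)^2\lesssim1/N(n,K)+b(K)^2.$$
If $2q>n_0$, then $N(n,K)\lesssim1$ and the bound is trivial.

*Lower bound.* Let $K_r=2^{r+1}\tau$ for $r\ge0$. The sequence $b(K_r)^2$ decreases to zero, while $1/N(n,K_r)$ is positive and nondecreasing. Let $r$ be the first index with $b(K_r)^2\le1/N(n,K_r)$. The infimum in the theorem is at most $2/N(n,K_r)$.

If $r=0$, Lemma 5 at $K_0$ finishes the proof. Otherwise, Lemma 5 at $K_{r-1}$ and Lemma 1(c) give $\mathcal R_n\gtrsim1/N(n,K_{r-1})\gtrsim1/N(n,K_r)$. ∎

**Proof of Corollary 3.** (a) If $\alpha$ has denominator $q_0$, then $n/q_0\le N(n,K)\le2n+1$ for all $K\ge2\tau$. Let $K\to\infty$ in Theorem 2.

(b) The definition of $\mu$ gives $q(K)\ge K^{1/(\mu-1)-o(1)}$. Hence $\mathcal R_n\lesssim K/n+K^{-2\sigma+o(1)}$. Taking $K=n^{1/(2\sigma+1)}$ gives $\mathcal R_n\le n^{-2\sigma/(2\sigma+1)+o(1)}$.

Conversely, take successive continued-fraction denominators $q<q'$ with $\log q'/\log q\to\mu-1$. Set $K=q'$ and $n=\lceil Kb(K)^{-2}\rceil\ge K$. Since $q(K)\le q$, we have $n\le K^{2\sigma+1+o(1)}$. Applying (5) with denominator $q'$ gives $N(n,K)\lesssim n/K$. Along this sequence, Lemma 5 yields
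$$\mathcal R_n\gtrsim K/n\ge n^{-2\sigma/(2\sigma+1)-o(1)}.$$

(c) Let $K=\lceil2\tau n^{1/(2\gamma+3)}\rceil$. For every ratio, Theorem 2 gives $\mathcal R_n\lesssim K/n+K^{-2\gamma-2}$. For $\alpha=1+1/K$ we have $q(K)=1$, and (5) with denominator $K$ gives $N(n,K)\lesssim n/K$. Lemma 5 then gives the matching lower bound. ∎

**Proof of Proposition 4.** (a) Let $U_j(\xi)=\int_0^{T_j}e(t\xi)\,dt$. Choose a real Schwartz function $\varphi_j$ whose Fourier transform is supported in $|\xi|<1/(2T_j)$ and equals $T_j/U_j$ on $[-\Omega,\Omega]$. Summing over the observed $k$, put
$$\tilde x_j(t)=\sum_kX_j[k]\varphi_j(t-kT_j),\qquad\hat\Gamma_{ij}=\frac1n\int_{-n/2}^{n/2}\tilde x_i(t)\tilde x_j(t)\,dt.$$
The response of $\tilde x_j(t)$ to frequency $\xi$ is $U_j(\xi)\sum_ke(kT_j\xi)\varphi_j(t-kT_j)$, which is uniformly bounded. By Poisson summation it equals $e(t\xi)+O(1/n)$ for $|\xi|\le\Omega$ and $|t|\le n/2$. Cauchy–Schwarz gives $\int_{|\xi|>\Omega}|f_{ij}|\le\vartheta$. So $\hat\Gamma_{ij}$ estimates $E[x_i(t)x_j(t)]$ with bias $O(1/n+\vartheta)$.

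The coefficient of $X_i[k]X_j[m]$ in $\hat\Gamma_{ij}$ is $O\big(n^{-1}\langle kT_i-mT_j\rangle^{-2}\big)$. By (3), the variance is $O(1/n)$. Now use step 3 of Algorithm 1, and apply the last paragraph of the proof of Lemma 3 to the ordinary normal equations.

(b) Take Gaussian processes with
$$f_{00}=f_{11}=\mathbf 1_{|\xi|\le1/4}+\tfrac\vartheta4\mathbf 1_{1\le|\xi|<3},\qquad f_{10}=\pm\tfrac{\vartheta\xi^2}{36}\big(\mathbf 1_{2\le|\xi|<3}-\mathbf 1_{1\le|\xi|<2}\big).$$
Both signs give admissible models. In (2) the factor $\xi^2$ cancels, leaving a $1$-periodic function multiplied by the difference of indicators. Its integral is zero. All cross-covariances of the aggregates therefore vanish, and the two models give the same law for the data. However, $\beta^*=\pm(2\vartheta/9)/(1/2+\vartheta)$. So every estimator has excess risk $\gtrsim\vartheta^2$ in one of the two models. ∎
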